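# The exact price of noisy sampling in nonlinear functional regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In functional regression, an input curve is seen only through $n$ noisy point values. For nonlinear targets, the resulting error is usually bounded by reconstructing the curve, at a rate that deteriorates with its roughness and with the dimension of its domain. We show that this loss is avoidable for a wide class of input laws, including all Gaussian and log-concave laws of positive smoothness. With random sampling points, $n$ times the optimal prediction error converges to the Dirichlet energy of the target divided by the Fisher information of the noise. Thus the rate $1/n$ holds exactly for Sobolev functionals, and in particular for every Lipschitz functional. We also prove a Bernstein–von Mises theorem for these functionals and, for log-concave inputs with Gaussian noise, efficiency at almost every input. The proofs rest on a lower bound valid for every input law and on a comparison of point samples with white noise that has no smoothness threshold. The results answer a question of Shi, Fan, Song, Zhou and Suykens about functional networks.

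## 1. Introduction

Functional data analysis treats covariates that are curves, images or fields. In functional regression one predicts a response $Y$ from such a covariate $f$, and the ideal predictor is $F(f)=E[Y\mid f]$. The data arise in two stages. First $m$ pairs $(f_i,Y_i)$ are drawn, and then each $f_i$ is measured with noise at $n$ points. A new curve is measured in the same way, so some prediction error remains however large $m$ is. We denote this error by $R_n(F)$.

Shi, Fan, Song, Zhou and Suykens [1] studied such data with a deep network built on a kernel embedding. In their simulations the test error grew almost linearly with the noise variance, and they asked for a rigorous explanation. For finite-dimensional inputs and smooth targets, as in those simulations, the delta method suggests a linear law. Their theory, however, concerns infinite-dimensional inputs and targets that are only Hölder or Lipschitz continuous in $L_2$.

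In that setting the known results suggest that no linear law holds. A function of smoothness $\alpha$ on $[0,1]^d$ can be reconstructed only with squared error of order $(\sigma^2/n)^{2\alpha/(2\alpha+d)}$. Up to logarithms, a functional as simple as the $L_1$ norm is no easier to estimate in the minimax sense [2]. The rate $1/n$ over a whole class of functionals requires derivatives of an order that grows as the inputs become rougher [3, 4].

In regression, however, the input is random and the error is averaged over its law. We prove that for a wide class of laws

$$\lim_{n\to\infty} nR_n(F)=\frac{E\|\nabla F(f)\|_{L_2}^2}{I},$$

where $I$ is the Fisher information of the noise. Gaussian noise has $1/I=\sigma^2$. Neither $\alpha$ nor $d$ affects the rate, and only one weak derivative of $F$ is needed. The main contributions are the following.

1. For every input law and every square integrable target, we give a nonasymptotic lower bound on $R_n(F)$ and show that its constant is the correct one (Theorem 1).
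2. We show that random point samples predict any functional essentially as well as a white noise observation does. Bounded inputs need no smoothness at all (Theorem 2).
3. We prove the limit above, including the case in which the right side is infinite. For bounded inputs we determine $R_n(F)$ up to a constant for all $F$ and $n$ (Theorem 3). Some condition on the input law is necessary (Proposition 2).
4. We prove asymptotic linearity, a Bernstein–von Mises theorem and almost everywhere efficiency (Theorems 4 and 5). As $m\to\infty$, the network of [1] attains the optimal error (Theorem 6).

Section 2 introduces the model. Section 3 states the results on $R_n$, and Section 4 applies them to functional networks. Section 5 discusses related work. All proofs are in the Appendix.

## 2. Sampling Model and Energy of a Functional

Let $\Omega=[0,1]^d$, and let $\nu$ be a probability measure on $\Omega$ whose density is bounded above and away from zero. Write $H=L_2(\nu)$, with norm $\|\cdot\|$. The input $f$ is a random element of $H$ with law $\rho$ and $E\|f\|^2<\infty$. The norm of $L_p(\rho)$ is $\|\cdot\|_p$. We use jointly measurable versions of $f(t)$ and of other $H$-valued variables.

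The observations are

$$O_n=(t_j,Z_j)_{j\le n},\qquad Z_j=f(t_j)+e_j,$$

where $t_j\sim\nu$, and $f$, the $t_j$ and the $e_j$ are independent. The $e_j$ are copies of a variable $e$ with mean zero, finite variance $\sigma^2$ and an absolutely continuous density $\varphi$. We put $\ell=-\varphi'/\varphi$ and assume $I=E\ell(e)^2<\infty$. For $F\in L_2(\rho)$, define

$$\widehat F_n=E[F(f)\mid O_n],\qquad R_n(F)=E\big(F(f)-\widehat F_n\big)^2,\qquad \tau_n=\frac1{nI}.$$

Then $\sqrt{R_n}$ is a seminorm bounded by $\|\cdot\|_2$, and it is nonincreasing in $n$.

Let $C_b^1$ denote the bounded Fréchet differentiable functionals on $H$ with bounded continuous gradient. The next definition is the usual relaxation of an energy with respect to a measure [6].

**Definition 1 (Energy).** Let $\Gamma$ be the closure of $\{(G,\nabla G):G\in C_b^1\}$ in $L_2(\rho)\times L_2(\rho;H)$. We write $F\in W^{1,2}(\rho)$ if $(F,y)\in\Gamma$ for some $y$, and denote the $y$ of least norm by $\nabla_\rho F$. Set

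$$\mathcal D(F)=E\|\nabla_\rho F(f)\|^2,$$

with $\mathcal D(F)=\infty$ outside $W^{1,2}(\rho)$.

A Lipschitz functional satisfies $\mathcal D(F)\le \mathrm{Lip}(F)^2$. To see this, extend it to $H$, truncate it, compose it with finite-rank projections, mollify, and take a weak limit of the gradients. If $\rho$ is log-concave and lies in no proper closed affine subspace, then $\nabla_\rho=\nabla$ on $C_b^1$ (Lemma 4).

The operator $\nabla_\rho$ is closed and densely defined, so $\mathcal L=\nabla_\rho^*\nabla_\rho$ is self-adjoint and nonnegative. Let $E_F$ be its spectral measure at $F$, and let $F_\tau=(1+\tau\mathcal L)^{-1}F$. Then

$$\mathcal K(F,\tau):=\min_G\big\{\|F-G\|_2^2+\tau\mathcal D(G)\big\}=E[F(F-F_\tau)]=\int\frac{\tau x}{1+\tau x}\,dE_F(x).\tag{2.1}$$

The minimum is attained at $F_\tau$, and its Euler equation is

$$E[G(F-F_\tau)]=\tau E\langle y,\nabla_\rho F_\tau\rangle\qquad\text{for all }(G,y)\in\Gamma.\tag{2.2}$$

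As $\tau\downarrow0$, the ratio $\mathcal K(F,\tau)/\tau$ increases to $\mathcal D(F)$.

To describe the input laws, let $g$ be an $H$-valued function of $f$. Take an orthonormal basis $(\phi_i)$ and independent standard normal variables $N_i$, independent of $f$. The white noise risk

$$\mathcal W(F;g,s)=E\operatorname{Var}\big(F(f)\,\big|\,(\langle g,\phi_i\rangle+s^{-1/2}N_i)_{i\ge1}\big)$$

does not depend on the basis. We say that $g$ has **property (P)** with constant $A$ if

$$\mathcal W(G(g);g,s)\le \frac As\,E\|\nabla G(g)\|^2\qquad\text{for all }G\in C_b^1,\ s>0.$$

Two laws are called $a$-comparable if each is at most $a$ times the other.

**Proposition 1.** *Property (P) holds in the following cases.*

1. *The law of $g$ is log-concave. Then $A=1$.*
2. *The scores $\langle g,\phi_i\rangle$ are independent, and each has a law $a$-comparable to a log-concave law. Then $A=a^2$.*
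3. *The law of $g$ is $a$-comparable to a law having (P) with constant $A_0$. Then $A=a^2A_0$.*

We use one of two path conditions.

- **(B)** Almost surely, $|f(t)|\le B$ for almost every $t$.
- **(H)** For some $\alpha>0$ and every finite $q\ge1$, we have $E|f(t)|^q\le C_q$ and $E|f(t)-f(t')|^q\le C_q|t-t'|^{\alpha q}$ for almost all $t,t'$.

A *link* is a smooth function $\Lambda:\mathbb R\to\mathbb R$ with $\inf\Lambda'>0$ whose derivatives of each positive order are bounded.

**Definition 2 (Admissible law).** The law $\rho$ is admissible if (B) holds and $f$ has (P), or if (H) holds and $\Lambda\circ f$ has (P) for some link $\Lambda$.

**Example 1.** Every log-concave process that is Hölder continuous in mean square is admissible, because its moments are comparable. This includes fractional Brownian motion and Matérn fields of any smoothness in any dimension. The uniform-score inputs simulated in [1] are also admissible. Links and Proposition 1(2) allow multimodal marginals and scores.

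## 3. Approximation Results

### 3.1 A lower bound for every input law

**Theorem 1.** *Let $\rho$ be any law with $E\|f\|^2<\infty$.*

*(i) For all $F\in L_2(\rho)$ and $n\ge1$,*

$$R_n(F)\ge\mathcal K(F,\tau_n).$$

*In particular, $\liminf_n nI R_n(F)\ge\mathcal D(F)$.*

*(ii) For every $F\in W^{1,2}(\rho)$ and $\eta>0$ there is $G\in C_b^1$ such that*

$$\|F-G\|_2^2+\mathcal D(F-G)\le\eta,\qquad \limsup_n nI R_n(G)\le\mathcal D(F)+\eta.$$

Thus $nIR_n$ converges to $\mathcal D$ in the sense of $\Gamma$-convergence, whatever the input law. To obtain the limit for a given target, we need an upper bound that is uniform over targets.

### 3.2 Point samples and white noise

**Theorem 2.** *The following bounds hold without assuming (P).*

*(a) Under (B), for all $n\ge1$ and $F\in L_2(\rho)$,*

$$R_n(F)\le2\,\mathcal W\Big(F;f,\frac n{\sigma^2+B^2}\Big).$$

*(b) Under (H) there is $\gamma\in(0,1)$ such that, for all large $n$, all $p>2$ and all $F\in L_p(\rho)$,*

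$$R_n(F)\le(1+n^{-\gamma})\,\mathcal W\Big(F;f,\frac{(1-n^{-\gamma})n}{\sigma^2}\Big)+C_pn^{-2}\|F\|_p^2.$$

*(c) Under (H), for each link $\Lambda$ there is $c>0$ such that, for all large $n$, all $p>2$ and all $F\in L_p(\rho)$,*

$$R_n(F)\le2\,\mathcal W(F;\Lambda\circ f,cn)+C_pn^{-2}\|F\|_p^2.$$

*The constants do not depend on $F$.*

Asymptotic equivalence of regression and white noise [12, 13] does not give these bounds. It assumes smoothness above $d/2$, and a vanishing distance between experiments does not control risks of order $1/n$.

### 3.3 Exact rates of predicting nonlinear functionals

Our main result is the following.

**Theorem 3.** *Let $\rho$ be admissible and $F\in L_2(\rho)$. If admissibility holds through (H), assume also that $F\in L_p(\rho)$ for some $p>2$. Then*

$$\lim_{n\to\infty}nR_n(F)=\frac{\mathcal D(F)}{I}\in[0,\infty].\tag{3.1}$$

*In particular, $R_n(F)=O(1/n)$ if and only if $F\in W^{1,2}(\rho)$.*

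*If (B) holds and $f$ has (P), then for every $F\in L_2(\rho)$ and every $n$,*

$$\mathcal K(F,\tau_n)\le R_n(F)\le\big(1+2AI(\sigma^2+B^2)\big)\,\mathcal K(F,\tau_n).\tag{3.2}$$

*In that case, if $|F(f)-F(f')|\le C_F\|f-f'\|^\lambda$ with $0<\lambda\le1$, then*

$$R_n(F)\le4C_F^2\Big(\frac{2A(\sigma^2+B^2)}n\Big)^{\lambda}.\tag{3.3}$$

The Hölder condition in (3.3) is the one used in [1]. A reconstruction bound gives $n^{-2\alpha\lambda/(2\alpha+d)}$. The rate in (3.3) is $n^{-\lambda}$, and for log-concave inputs its constant is also free of $\alpha$ and $d$.

**Example 2.** Let $f$ be fractional Brownian motion on $[0,1]$, let $\nu$ be uniform, and let the noise be Gaussian. For $F(f)=\int|f|$ we have $\nabla_\rho F=\operatorname{sign}f$. Hence $R_n(F)\sim\sigma^2/n$ for every Hurst index. In contrast, the minimax squared error for this functional in white noise over a $C^\alpha$ ball is $n^{-2\alpha/(2\alpha+1)}$ up to logarithms [2].

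Smooth paths and independent scores alone do not imply the linear law.

**Proposition 2.** *Let $d=1$, let $\nu$ be uniform, and let the noise be Gaussian. For every $\alpha>0$ there are a law with independent scores on a ball of $C^\alpha$ and a fixed $1$-Lipschitz functional $F$ such that, for large $n$,*

$$R_n(F)\ge c\,n^{-1+\frac1{4\alpha+2}}(\log n)^{-3}.$$

### 3.4 Efficiency at individual inputs

**Theorem 4.** *Suppose that (3.1) holds with a finite limit. Then*

$$\widehat F_n-F(f)=\frac1{nI}\sum_{j=1}^n\nabla_\rho F(f)(t_j)\,\ell(e_j)+o_{L_2}(n^{-1/2}).\tag{3.4}$$

*Put $v=\|\nabla_\rho F(f)\|^2$ and $v_n=E[v\mid O_n]$. Then $v_n\to v$ in $L_1$. On the event $\{v>0\}$, the total variation distance between the conditional law of $F(f)$ given $O_n$ and*

$$N\big(\widehat F_n,\ v_n/(nI)\big)$$

*tends to zero in probability.*

These limits are taken under the joint law of $f$ and the data. The next theorem concerns a fixed input, and $E_f$ denotes expectation given that input.

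**Theorem 5.** *Let $\rho$ be log-concave and satisfy (H), and let the noise be Gaussian. Let $F\in W^{1,2}(\rho)\cap L_p(\rho)$ with $p>2$, for example any Lipschitz functional. There are deterministic integers $n'\le n$ with $n'/n\to1$ such that, for $\rho$-almost every $f$,*

$$nE_f\big(\widehat F_{n'}-F(f)\big)^2\to\sigma^2\|\nabla_\rho F(f)\|^2,$$

$$\sqrt n\,\big(\widehat F_{n'}-F(f)\big)\Rightarrow N\big(0,\sigma^2\|\nabla_\rho F(f)\|^2\big).$$

This is a statistical counterpart of Rademacher's theorem: every Lipschitz functional can be estimated efficiently outside a null set. The estimator depends on $\rho$, and the convergence is not uniform in $f$. It therefore does not conflict with minimax lower bounds.

## 4. Generalization Analysis

Let $|Y|\le L$, and let the sampling variables $(t_j,e_j)$ be independent of $(f,Y)$. Write $F(f)=E[Y\mid f]$ and $\sigma_Y^2=E\operatorname{Var}(Y\mid f)$.

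We use the architecture of [1] with Monte Carlo weights. Let $K$ be a Gaussian kernel with eigenbasis $(\phi_i)$ in $H$. The embedding and projection steps produce

$$x_i=\Big\langle\frac1n\sum_{j=1}^nZ_jK(\cdot,t_j),\phi_i\Big\rangle,\qquad i\le d_1.$$

These features enter a ReLU network of fixed depth with $M$ parameters. As $m\to\infty$, let $d_1$ and all hidden widths tend to infinity, with $M\log^2m=o(m)$. Choose a network whose empirical squared loss on $m$ independent copies of $(O_n,Y)$ is within $1/m$ of the infimum. Let $H_m$ be its truncation to $[-L,L]$.

**Theorem 6.** *For every input law and every $n$, the error on an independent test example satisfies*

$$\lim_{m\to\infty}E\big(Y-H_m(x)\big)^2=\sigma_Y^2+R_n(F).$$

*If $\rho$ is admissible and $F\in W^{1,2}(\rho)$, this limit equals*

$$\sigma_Y^2+\frac{\mathcal D(F)}{nI}+o(1/n).$$

For Gaussian input noise, the leading expression is $\sigma_Y^2+\sigma^2\mathcal D(F)/n$. It is linear in both noise variances, as observed in [1].

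**Remark 1.** The constant also determines where to sample. Suppose that $\rho$ is admissible, log-concave and of full support. Let $\dot F$ be the gradient for the Lebesgue inner product, and let $w$ be the density of $\nu$. Then

$$\mathcal D(F)=\int_\Omega \frac{E\dot F(f)(t)^2}{w(t)}\,dt.$$

By Cauchy–Schwarz, the best sampling densities approach $w\propto(E\dot F^2)^{1/2}$.

## 5. Related Work and Summary

Minimax theory from sparse to dense designs is available for functional linear regression [23]. Recent work on nonlinear models controls discretization through recovery of the input [24, 25]. For fully observed inputs, the slow dependence on $m$ is studied in [26, 27].

The worst-case theory of estimating a known functional is developed in [2–5]. Semiparametric Bernstein–von Mises theorems such as [16] hold at a fixed truth under conditions on the expansion of the functional and on the prior. For the whole function, the Bernstein–von Mises property can fail at almost every draw from the prior [17]. To our knowledge, Theorems 3–5 are the first exact results for arbitrary Lipschitz or Sobolev functionals of discretely observed infinite-dimensional inputs.

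Several ingredients have established sources. Theorem 1(i) is a van Trees inequality [10] with an optimized vector field, an idea developed in finite dimensions in [11]. The white noise bound for log-concave laws is the Brascamp–Lieb inequality [9], as used in stochastic localization [20, 21]. Relations between functional inequalities and Bayes risks appear in [22], and small-noise limits for scalar inputs in [19]. Theorem 2(a) is a continuum version of the comparison with erasure channels in the less noisy order [14, 15]. The normal approximation in Theorem 4 follows the method of [18].

| Input law | Target | Error $R_n(F)$ |
|---|---|---|
| Arbitrary | Square integrable | At least $\mathcal K(F,\tau_n)$ |
| Bounded, with (P) | Square integrable | Of order $\mathcal K(F,\tau_n)$ |
| Bounded, with (P) | $\lambda$-Hölder | $O(n^{-\lambda})$ |
| Admissible | Sobolev, as in Theorem 3 | $(\mathcal D(F)+o(1))/(nI)$ |
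| Independent signs | Lipschitz | Can exceed $1/n$ by a power of $n$ |

The results concern independent random sampling points, and we do not treat fixed grids. Theorem 6 takes $m\to\infty$ first and gives no rate in $m$.

# Appendix

## A. Proof of Main Results

Let $\Pi_k$ be conditional expectation under $\nu$ on the dyadic cubes of side $2^{-k}$. For $b\in L_2(\rho;H)$, put

$$S_n(b)=\sum_{j\le n}b(f)(t_j)\ell(e_j).$$

Then $E[S_n(b)\mid f]=0$ and $E[S_n(b)^2\mid f]=nI\|b(f)\|^2$. With $\tau=\tau_n$, define

$$T_n=F-F_\tau-\tau S_n(\nabla_\rho F_\tau).$$

For a bounded function $\psi$ on $\mathbb R$, we write $\bar\psi(x)=E\psi(x+e)$.

### A.1 Proof of Proposition 1

(1) Condition on the white noise coordinates in the range of $\Pi_k$. The conditional law of $\Pi_kg$ is $s$-strongly log-concave on its affine hull. The Brascamp–Lieb inequality gives

$$\mathcal W(G(\Pi_kg);g,s)\le s^{-1}E\|\nabla G(\Pi_kg)\|^2.$$

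Let $k\to\infty$.

(3) The risk is the infimum of expected squared errors over predictors. Passing to an $a$-comparable law changes it by at most a factor $a$. The same is true of $E\|\nabla G\|^2$.

(2) The scores remain independent given the observation. By the Efron–Stein inequality, the risk is at most the sum over $i$ of the expected variance given the $i$-th noisy coordinate and all scores other than the $i$-th. Parts (1) and (3), applied in one dimension, bound the $i$-th term by $a^2s^{-1}E\langle\nabla G,\phi_i\rangle^2$. ∎

### A.2 Proof of Theorem 1

(i) By (2.1), both $ET_n^2$ and $E[FT_n]$ equal $\mathcal K(F,\tau_n)$. Lemma 1 with $(G,y)=(1,0)$ gives $E[T_n\mid O_n]=0$. Therefore

$$E(F-\widehat F_n-T_n)^2=R_n(F)-\mathcal K(F,\tau_n),\tag{A.1}$$

and the left side is nonnegative.

(ii) By projection and mollification, we can choose $G=G\circ\Pi_{k_0}$, bounded with two bounded derivatives, such that $(G,\nabla G)$ is arbitrarily close to $(F,\nabla_\rho F)$. The functions $\nabla G(f)$ lie in the range of $\Pi_{k_0}$ and are uniformly bounded on $\Omega$.

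Fix $\delta\in(0,1)$. Approximate $\ell/I$ in $L_2(\varphi)$ by a smooth compactly supported function, then center and rescale it. Since $E\psi'(e)=E[\psi(e)\ell(e)]$, this gives a bounded smooth $\psi$ with bounded derivatives such that

$$\bar\psi(0)=0,\qquad\bar\psi'(0)=1,\qquad E\psi(e)^2\le1/I+\delta.$$

A one-step estimator based on $\psi$ is biased for rough inputs. We absorb this bias into the target. For $k\ge k_0$ and $a$ in the range of $\Pi=\Pi_k$, set

$$\Theta(f,a)=a+\bar\psi(f-a),\qquad G_k(f)=G(\Theta(f,\Pi f)).$$

Write $y=\nabla G(\Theta(f,\Pi f))$ and $r=1-\bar\psi'(f-\Pi f)$. Then $G_k\in C_b^1$ and

$$\nabla G_k=y-(1-\Pi)(ry).$$

The functions $r$ and $y$ are bounded uniformly in $k$, $f$ and $t$. As $k\to\infty$, we have $\|r\|\to0$ and $\Theta(f,\Pi f)\to f$. Hence $(G_k,\nabla G_k)\to(G,\nabla G)$ in $\Gamma$.

We next predict $G_k$. Let $Q(t)$ be the cube of side $2^{-k}$ containing $t$, and put $\chi_t=1_{Q(t)}/\nu(Q(t))$. With $n_1=\lceil\delta n\rceil$, define

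$$\hat a=\frac1{n_1}\sum_{j\le n_1}Z_j\chi_{t_j},\qquad
\widehat\Theta=\hat a+\frac1{n-n_1}\sum_{j>n_1}\psi\big(Z_j-\hat a(t_j)\big)\chi_{t_j}.$$

Given $(f,\hat a)$, the second sum has bounded i.i.d. terms, and $\widehat\Theta$ has mean $\Pi\Theta(f,\hat a)$. Expand $G$ to first order at this mean. The remainder has $L_2$ norm $O(1/n)$. Since $\hat a\to\Pi f$ in probability,

$$\limsup_n\,(n-n_1)E\big[G(\widehat\Theta)-G(\Theta(f,\hat a))\big]^2
\le a_k:=E\int y^2\,\psi(e+f-\Pi f)^2\,d\nu.$$

The map $a\mapsto G(\Theta(f,a))$ is continuously differentiable and uniformly Lipschitz, with gradient $\Pi(ry)$ at $a=\Pi f$. Given $f$, the vector $\hat a$ is a sample mean with second moments bounded by $C_k(\|f\|^2+\sigma^2)$. The delta method in $L_2$ and dominated convergence give

$$\limsup_n\,n_1E\big[G(\Theta(f,\hat a))-G_k(f)\big]^2
\le b_k:=E\int(\Pi(ry))^2(f^2+\sigma^2)\,d\nu.$$

Thus

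$$\limsup_n\sqrt{nR_n(G_k)}\le\sqrt{a_k/(1-\delta)}+\sqrt{b_k/\delta}.$$

By dominated convergence, $a_k\to E\psi(e)^2\,E\|\nabla G\|^2$ and $b_k\to0$. Choosing first $G$, then $\delta$, and then $k$ proves the claim, with $G_k$ as the required functional. ∎

### A.3 Proof of Theorem 2

By truncation we may assume that $F$ is bounded. We verify the hypothesis of Lemma 2, using its notation. Write $\mathcal G=\mathcal G_{j,s}$ and $(t,Z)=(t_{j+1},Z_{j+1})$. For any square integrable statistic $U$ of $(\mathcal G,t,Z)$, conditional Cauchy–Schwarz gives

$$\Psi_j(s)-\Psi_{j+1}(s)\ge E\,\frac{\operatorname{Cov}(F,U\mid\mathcal G,t)^2}{\operatorname{Var}(U\mid\mathcal G,t)},\tag{A.2}$$

with $0/0=0$. Put $c(t)=\operatorname{Cov}(F,f(t)\mid\mathcal G)$ and $v(t)=\operatorname{Var}(f(t)\mid\mathcal G)$. For $U=Z$, the right side is $E\int c^2/(\sigma^2+v)\,d\nu$.

(a) Here $v\le B^2$. Apply Lemma 2 with $g=f$, $n_0=0$, $\varepsilon=0$, $\kappa=1/(\sigma^2+B^2)$ and $u=n$. A Poisson variable of mean $n$ is at most $n$ with probability at least $1/2$.

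(b) Let $\tilde f$, $n_0$ and $\gamma_0$ be as in Lemma 3, and let $j\ge n_0$. Put $V=n^{-\gamma_0}$ and fix an integer $r\ge3/\gamma_0$. Since $c^2\le v\operatorname{Var}(F\mid\mathcal G)$,

$$\frac{c^2}{\sigma^2+v}\ge\frac{c^2-\operatorname{Var}(F\mid\mathcal G)(v-V)_+}{\sigma^2+V}.$$

The pilot $\tilde f$ is $\mathcal G$-measurable, so Jensen's inequality gives

$$(v-V)_+\le V^{1-r}E\big[|f-\tilde f|^{2r}\mid\mathcal G\big].$$

Hölder's inequality with exponents $p/2$ and $p/(p-2)$, followed by Lemma 3, yields

$$E\Big[\operatorname{Var}(F\mid\mathcal G)\int(v-V)_+\,d\nu\Big]\le C_p\|F\|_p^2\,n^{-\gamma_0(r+1)}\le C_p\|F\|_p^2\,n^{-3}.$$

Apply Lemma 2 with this bound as $\varepsilon$, with $\kappa=1/(\sigma^2+V)$, and with $u=n-n^{2/3}$. By Chebyshev's inequality, its Poisson probability is $1-O(n^{-1/3})$. This proves (b) with $\gamma=\gamma_0/2$.

(c) The functionals $\psi\mapsto E\psi^{(i)}(e)$, $0\le i\le r$, are linearly independent on $C_c^\infty(\mathbb R)$. Indeed, a relation among them would make a nonzero polynomial times the characteristic function of $e$ vanish near zero. We can therefore choose $\psi_1,\dots,\psi_r\in C_c^\infty$ with $\bar\psi_i^{(l)}(0)=1_{\{i=l\}}$ for $0\le l\le r$. Set

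$$U=\sum_{i=1}^r\Lambda^{(i)}(\tilde f(t))\,\psi_i\big(Z-\tilde f(t)\big).$$

Then $|U|\le C$, and Taylor's theorem gives

$$E[U\mid f,\mathcal G,t]=\Lambda(f(t))-\Lambda(\tilde f(t))+O\big(|f(t)-\tilde f(t)|^{r+1}\big).$$

Insert this in (A.2), use $(x+y)^2\ge x^2/2-y^2$, and bound the remainder by Hölder's inequality and Lemma 3. We obtain

$$\Psi_j(s)-\Psi_{j+1}(s)\ge\frac1{2C^2}\Big(E\|\operatorname{Cov}(F,\Lambda\circ f\mid\mathcal G)\|^2-C_pn^{-3}\|F\|_p^2\Big).$$

Lemma 2 with $g=\Lambda\circ f$ and $u=n/2$ finishes the proof. ∎

### A.4 Proof of Theorem 3

The lower bounds follow from Theorem 1(i).

Let $g=\Lambda\circ f$, with $\Lambda$ the identity in the bounded case. If $G\in C_b^1$, the functional $g\mapsto G(\Lambda^{-1}\circ g)$ has Gâteaux gradient $\nabla G(f)/\Lambda'(f)$. This gradient is bounded and norm continuous, so the functional belongs to $C_b^1$. Applying (P) and passing to the closure $\Gamma$ gives

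$$\mathcal W(F';g,s)\le\frac{A\,\mathcal D(F')}{s\,(\inf\Lambda')^2}\qquad\text{for all }F'\in W^{1,2}(\rho).\tag{A.3}$$

By Theorem 2, it follows that $\limsup_n nIR_n(F')\le C\mathcal D(F')$ for every $F'$ with the stated integrability. The constant $C$ does not depend on $F'$.

Suppose $\mathcal D(F)<\infty$, and take $G$ from Theorem 1(ii). Since $G$ is bounded, the last estimate applies to $F-G$. Therefore

$$\limsup_n\sqrt{nIR_n(F)}\le\sqrt{\mathcal D(F)+\eta}+\sqrt{C\eta}.$$

Letting $\eta\to0$ proves (3.1).

In the bounded case, put $h^2=2A(\sigma^2+B^2)/n$. Theorem 2(a) and (A.3) give

$$\sqrt{R_n(F)}\le\|F-G\|_2+h\sqrt{\mathcal D(G)}\qquad\text{for all }G\in W^{1,2}(\rho).$$

Taking $G=F_{\tau_n}$ and applying Cauchy–Schwarz proves (3.2). For a Hölder functional, take

$$G(f)=\inf_{f'}\big\{F(f')+C_Fh^{\lambda-1}\|f-f'\|\big\}.$$

Then $0\le F-G\le C_Fh^\lambda$ and $\mathrm{Lip}(G)\le C_Fh^{\lambda-1}$, which proves (3.3). ∎

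### A.5 Proof of Proposition 2

For each $l\ge1$ choose $2^l$ intervals of length $w_l=2^{-l-1}l^{-2}$, all disjoint in $[0,1]$. On the $i$-th interval of level $l$, place a rescaled copy $\psi_{l,i}$ of a fixed smooth bump, with height $w_l^\alpha$. Let

$$f=\sum_{l,i}\xi_{l,i}\psi_{l,i},$$

where the $\xi_{l,i}$ are independent uniform signs. These functions lie in a ball of $C^\alpha$. Put $\beta_l=\|\psi_{l,i}\|\asymp w_l^{\alpha+1/2}$, and define

$$G_l=\beta_l2^{l/4}\sin\Big(2^{-l/2}\sum_i\xi_{l,i}\Big),\qquad F=\sum_l\frac{G_l}{2l}.$$

Changing $h$ signs at level $l$ changes $G_l$ by at most

$$\beta_l2^{l/4}\min\{2,\,2h2^{-l/2}\}\le2\beta_l\sqrt h.$$

The right side is the norm of the change in $f$ at that level. By Cauchy–Schwarz, $F$ is $1$-Lipschitz on the support, and it extends to $H$ with the same constant.

Take the least $l$ with $nw_l^{2\alpha+1}\le\sigma^2/8$, so that $w_l\asymp n^{-1/(2\alpha+1)}$. With probability tending to one, each interval of this level contains at most $2nw_l$ sampling points. Condition on such a design.

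The posterior means of the signs are independent and centered. Each has the form $\tanh(z\xi+\sqrt zN)$, where $N$ is standard normal and $z=\sigma^{-2}\sum_j\psi_{l,i}(t_j)^2\le1/4$. Its second moment is therefore at most $z^2+z\le1/2$. Expanding the centered variable $G_l$ in products of signs shows that its posterior mean has second moment at most $EG_l^2/2$.

By the central limit theorem, $EG_l^2\asymp\beta_l^22^{l/2}$. The levels are independent given $O_n$, so

$$R_n(F)\ge\frac{R_n(G_l)}{4l^2}\ge c\,l^{-2}\beta_l^22^{l/2}\asymp n^{-1+\frac1{4\alpha+2}}(\log n)^{-3}.\qquad∎$$

### A.6 Proof of Theorem 4

Write $\tau=\tau_n$. By (A.1) and the hypothesis, $E(F-\widehat F_n-T_n)^2=o(\tau)$. The spectral theorem and dominated convergence give $\|F-F_\tau\|_2^2=o(\tau)$ and $\mathcal D(F-F_\tau)\to0$. These three facts prove (3.4).

By the law of large numbers, the infinite sequence of observations determines $f$. Martingale convergence gives $v_n\to v$ in $L_1$.

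Put $X_n=(F-\widehat F_n)/\sqrt\tau$ and $w_n=\langle\nabla_\rho F,\nabla_\rho F_\tau\rangle$. Then $w_n\to v$ in $L_1$. For $\vartheta\in C_b^1(\mathbb R)$, the pair $(\vartheta(F),\vartheta'(F)\nabla_\rho F)$ belongs to $\Gamma$. Lemma 1 gives

$$E[\vartheta(F)T_n\mid O_n]=\tau E[\vartheta'(F)w_n\mid O_n].$$

Under a regular conditional law, this holds almost surely for all such $\vartheta$ simultaneously. It suffices to check a countable family and pass to bounded pointwise limits of the functions and their derivatives. We may thus translate by $\widehat F_n$ and rescale to obtain

$$E[\vartheta(X_n)T_n/\sqrt\tau\mid O_n]=E[\vartheta'(X_n)w_n\mid O_n].$$

When $v_n>0$ and $h:\mathbb R\to[0,1]$ is continuous, Stein's equation

$$v_n\vartheta'(x)-x\vartheta(x)=h(x)-\int h\,dN(0,v_n)$$

has a $C^1$ solution with $|\vartheta|\le2/\sqrt{v_n}$ and $|\vartheta'|\le2/v_n$ (see [18]). Hence the total variation distance in the theorem is at most

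$$\frac2{\sqrt{v_n}}E\big[\,|X_n-T_n/\sqrt\tau|\;\big|\;O_n\big]+\frac2{v_n}E\big[\,|w_n-v_n|\;\big|\;O_n\big].$$

Both conditional expectations tend to zero in $L_1$, and $v_n\to v$. ∎

### A.7 Proof of Theorem 5

Here $\tau=\tau_n=\sigma^2/n$.

*Step 1: a summable remainder.* By Theorem 1(i), $\Delta_n=R_n-\mathcal K(\cdot,\tau)$ is a nonnegative quadratic form, and it is bounded by $\|\cdot\|_2^2$. By Lemma 4, $\|F_\tau\|_p\le\|F\|_p$. Theorem 2(b) and (A.3) with $A=1$ give

$$R_n(F_\tau)\le\tau\mathcal D(F_\tau)+Cn^{-1-\gamma},$$

where $C$ may depend on $F$. By (2.1),

$$\tau\mathcal D(F_\tau)-\mathcal K(F_\tau,\tau)\le\tau^2\|\mathcal LF_\tau\|_2^2=\|F-F_\tau\|_2^2.$$

Consequently,

$$\Delta_n(F)\le2\Delta_n(F_\tau)+2\Delta_n(F-F_\tau)\le4\|F-F_\tau\|_2^2+Cn^{-1-\gamma}.$$

Define $r_n=\widehat F_n-F-\tau S_n(\nabla_\rho F_\tau)$. Identity (A.1) yields $Er_n^2\le10\|F-F_\tau\|_2^2+Cn^{-1-\gamma}$. Moreover,

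$$\sum_n\|F-F_{\tau_n}\|_2^2=\int\sum_n\frac{\sigma^4x^2}{(n+\sigma^2x)^2}\,dE_F(x)\le\sigma^2\mathcal D(F).$$

Hence $\sum_nEr_n^2<\infty$.

*Step 2: the sample sizes.* Choose powers of two $J_l\le2^l$, with $J_l\to\infty$ so slowly that

$$\sum_lJ_l\sum_{2^l\le n<2^{l+1}}Er_n^2<\infty.$$

Split the $l$-th dyadic block into $J_l$ equal intervals. In each interval, select an index minimizing $Er_n^2$. The selected indices $n_i$ satisfy $n_{i+1}/n_i\to1$ and $\sum_in_iEr_{n_i}^2<\infty$. Therefore $n_iE_fr_{n_i}^2\to0$ for almost every $f$. Let $n'$ be the largest $n_i\le n$.

*Step 3: the gradients.* We have $F_\tau=\int_0^\infty e^{-s}P_{\tau s}F\,ds$. Lemma 4 and Jensen's inequality give, almost everywhere,

$$\|\nabla_\rho F_\tau\|^2\le(1+\tau\mathcal L)^{-1}\big(\|\nabla_\rho F\|^2\big).$$

The resolvents are averages of the ergodic means of $P_s$. The maximal ergodic inequality [31, VIII.7] therefore shows that, for every $G\in W^{1,2}(\rho)$,

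$$\rho\Big\{\sup_n\|\nabla_\rho G_{\tau_n}\|^2>z\Big\}\le\frac{C\mathcal D(G)}z.$$

If $G$ has bounded spectral support, then $\sum_n\mathcal D(G-G_{\tau_n})<\infty$, so its gradients converge almost everywhere. Such functionals are dense in energy. The maximal inequality then gives $\nabla_\rho F_{\tau_n}(f)\to\nabla_\rho F(f)$ for almost every $f$.

Combining the three steps, for almost every $f$ we have

$$\widehat F_{n'}-F(f)=\frac1{n'}\sum_{j\le n'}\nabla_\rho F(f)(t_j)e_j+o(n^{-1/2})$$

in mean square given $f$. The variance formula and the central limit theorem give both claims. ∎

### A.8 Proof of Theorem 6

We have $E[Y\mid O_n]=\widehat F_n$, so

$$E(Y-H_m(x))^2=\sigma_Y^2+R_n(F)+E(H_m(x)-\widehat F_n)^2.$$

The full sequence $(x_i)$ determines $\sum_jZ_jK(\cdot,t_j)$. Almost surely the $t_j$ are distinct and the $Z_j$ are nonzero. Gaussian translates are linearly independent, so the sequence determines the unordered observations. It does so measurably, because an injective Borel map between standard Borel spaces has a Borel inverse on its image.

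Since $\widehat F_n$ is symmetric in the observations, it follows that $E[Y\mid x_1,\dots,x_{d_1}]\to\widehat F_n$ in $L_2$. ReLU networks realize bounded sigmoidal ridge functions, whose span is dense in $L_2$ of any probability measure on $\mathbb R^{d_1}$ [32]. Thus the best squared network error $a_m$ in approximating $\widehat F_n$ tends to zero.

At fixed depth, the networks have pseudo-dimension $O(M\log M)$ [29]. The oracle inequality for truncated least squares [28, Theorem 11.5] gives

$$E(H_m(x)-\widehat F_n)^2\le2a_m+\frac{CM\log M\log m}m\to0.$$

The second claim follows from Theorem 3. ∎

## B. Useful Lemmas

The first lemma is an integration by parts formula that requires no density for $\rho$.

**Lemma 1.** *For all $F\in L_2(\rho)$ and $(G,y)\in\Gamma$, with $\tau=\tau_n$,*

$$E[G(f)T_n\mid O_n]=\tau E[\langle y,\nabla_\rho F_\tau\rangle\mid O_n].$$

**Proof.** Let $U=\prod_ja_j(t_j)\psi_j(Z_j)$, where the $a_j$ are bounded and measurable and $\psi_j\in C_b^2(\mathbb R)$. Its conditional mean

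$$\bar U(f)=\prod_j\int a_j(t)\bar\psi_j(f(t))\,d\nu(t)$$

belongs to $C_b^1$. Put $b=\nabla_\rho F_\tau$. Since $\bar\psi_j'(x)=E[\psi_j(x+e)\ell(e)]$, we have

$$\langle\nabla\bar U(f),b(f)\rangle=E[US_n(b)\mid f].$$

The pair $(G\bar U,\ \bar Uy+G\nabla\bar U)$ belongs to $\Gamma$. Inserting it in (2.2) gives $E[UGT_n]=\tau E[U\langle y,b\rangle]$. The monotone class theorem extends this identity to every bounded statistic $U$ of $O_n$. ∎

The next lemma exchanges white noise for point samples gradually. Let $g$ be an $H$-valued function of $f$ with $E\|g\|^2<\infty$. Let $W$ be an independent standard Brownian motion in the range of $\Pi_k$. Define

$$\mathcal G_{j,s}=\sigma\big(O_j,\ (r\Pi_kg+W_r)_{r\le s}\big),\qquad \Psi_j(s)=E\operatorname{Var}(F\mid\mathcal G_{j,s}).$$

**Lemma 2.** *Let $F$ be bounded, $\kappa>0$ and $\varepsilon\ge0$. Suppose that for all $k$, all $j\ge n_0$ and all $s\ge0$,*

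$$\Psi_j(s)-\Psi_{j+1}(s)\ge\kappa\big(E\|\operatorname{Cov}(F,g\mid\mathcal G_{j,s})\|^2-\varepsilon\big).$$

*Then, for all $u>0$ and $n\ge n_0$,*

$$P\{\mathrm{Poisson}(u)\le n-n_0\}\,R_n(F)\le\mathcal W(F;g,\kappa u)+\kappa u\varepsilon.$$

**Proof.** The filtering equation [30] states that $s\mapsto E[F\mid\mathcal G_{j,s}]$ is a continuous martingale with quadratic variation

$$\int_0^s\|\operatorname{Cov}(F,\Pi_kg\mid\mathcal G_{j,r})\|^2\,dr.$$

Thus the $\Psi_j$ are uniformly bounded and uniformly Lipschitz, and for almost every $s$,

$$-\Psi_j'(s)\le E\|\operatorname{Cov}(F,g\mid\mathcal G_{j,s})\|^2.$$

For $0\le x\le u$, put

$$\Phi(x)=\sum_{j\ge0}e^{-x}\frac{x^j}{j!}\,\Psi_{n_0+j}\big(\kappa(u-x)\big).$$

This function is absolutely continuous. By the hypothesis, almost everywhere,

$$\Phi'(x)=\sum_{j\ge0}e^{-x}\frac{x^j}{j!}\big(\Psi_{n_0+j+1}-\Psi_{n_0+j}-\kappa\Psi_{n_0+j}'\big)\big(\kappa(u-x)\big)\le\kappa\varepsilon.$$

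Since $R_j(F)$ is nonincreasing, $\Phi(u)$ is at least the left side of the claim. Also $\Phi(0)\le\Psi_0(\kappa u)$. The terminal value of the Brownian observation is sufficient for $f$, so martingale convergence gives $\Psi_0(\kappa u)\to\mathcal W(F;g,\kappa u)$ as $k\to\infty$. ∎

Under (H), a crude pilot estimator is enough.

**Lemma 3.** *Assume (H). Put $n_0=\lceil\sqrt n\rceil$ and $\gamma_0=\min\{1/32,\alpha/(8d)\}$. There is an estimator $\tilde f$ based on $O_{n_0}$ such that, for every finite $q\ge1$,*

$$E\int|f-\tilde f|^q\,d\nu\le C_qn^{-\gamma_0q}.$$

**Proof.** Partition $\Omega$ into equal cubes of volume of order $n^{-1/4}$. Clip the first $n_0$ values $Z_j$ to $[-n^{1/16},n^{1/16}]$. Let $\tilde f$ be their average on each cube, and zero on empty cubes.

Fix $t$ outside a null set. By Chernoff's and Markov's inequalities, the following statements hold except with probability $O(n^{-r})$ for every $r$, uniformly in $t$. The cube of $t$ contains at least $cn^{1/4}$ pilot points, and all of them satisfy

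$$|f(t_j)|\le n^{1/64},\qquad |f(t_j)-f(t)|\le n^{-\alpha/(8d)}.$$

Condition on such an input and design. The clipping bias is at most $(n^{1/32}+\sigma^2)n^{-1/16}=O(n^{-1/32})$. By Hoeffding's inequality, the average deviates from its conditional mean by more than $n^{-1/32}$ with probability at most $2\exp(-cn^{1/16})$.

Hence $|f(t)-\tilde f(t)|\le Cn^{-\gamma_0}$ except with probability $O(n^{-r})$ for every $r$. On the exceptional event, use Cauchy–Schwarz, the bound $|\tilde f|\le n^{1/16}$ and the moments in (H). ∎

The last lemma collects published facts. Closability and the identification of the semigroup with the entropy gradient flow are proved in [7]. The gradient estimate then follows from [8, Theorem 6.2].

**Lemma 4.** *Let $\rho$ be log-concave on $H$. For $G\in C_b^1$, the gradient $\nabla_\rho G$ is the projection of $\nabla G$ onto the direction space of the closed affine hull of the support of $\rho$. The operators $P_s=e^{-s\mathcal L}$ form a symmetric Markov semigroup, and*

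$$\|\nabla_\rho P_sF\|^2\le P_s\big(\|\nabla_\rho F\|^2\big)\qquad\rho\text{-almost everywhere}$$

*for every $F\in W^{1,2}(\rho)$.*
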